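\documentclass[acmsmall,nonacm]{acmart}

\usepackage{amsmath}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\impl}{\rightarrow}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\acl}{\mathrm{acl}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\spn}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[A dichotomy theorem for Horn formula equations]{A dichotomy theorem for
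Horn formula equations over finitely many semialgebraic or Presburger relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Horn formula equation, or set of constrained Horn clauses, is solvable in a
structure if it has a solution that is first-order definable there. We determine
when solvability is decidable for every structure that consists of finitely many
semialgebraic (or o-minimal) relations on $\Real$, or of finitely many Presburger
relations on $\Int$. Constraints are arbitrary first-order formulas of the
structure, and clauses may have several premises. The problem is decidable if and
only if the structure is $\omega$-categorical, and such a structure is
interpretable in a dense linear order. In every other case the solvable equations
cannot be recursively separated from the false ones.

For two larger classes of equations we give criteria that hold for all structures
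in a finite language. Solvability of arbitrary formula equations is decidable if
and only if the structure is effectively $\omega$-categorical. Solvability of
equations with positive first-order clause bodies is decidable if and only if the
theory is decidable and all positive inductions are bounded. The integer Urysohn
graph shows that neither criterion carries over to Horn formula equations in
arbitrary structures.
\end{abstract}

\maketitle

\section{Introduction}

To solve a formula equation is to find formulas which make a given statement true
when they are substituted for its unknown predicates. The problem was studied by
Schr\"oder~\cite{Schroeder}. Its Horn case is now a standard format for program
verification~\cite{Bjorner}. There the unknowns stand for loop invariants and
procedure summaries, and the clauses are interpreted in a fixed structure $\calM$
of data, usually the integers or the reals with some of their arithmetic.

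Whether a solution exists depends on what $\calM$ can define. Consider the
equation
\begin{equation}\label{eq.runex}\tag{*}
\exists X\,\forall x,y,z,w\,\big(X(x,x)\land
(X(x,y)\land E(y,z)\land E(z,w)\impl X(x,w))\land\neg(X(x,y)\land E(x,y))\big),
\end{equation}
which says that the graph $E$ has no closed walk of odd length. On $\Real$, with
$E(x,y)$ meaning $y=-x\neq x$, the formula $x=y$ is a solution. On $\Int$, with
$E(x,y)$ meaning $|x-y|=1$, the equation is true as well. However, the only
relation that satisfies it is ``$x-y$ is even'', which is not first-order
definable from $E$.

Hetzl and Kloibhofer~\cite{HK} prove that a true Horn formula equation has a least
solution in first-order logic with a least fixed-point operator. They do so for an
arbitrary structure, they show that provability in Hoare logic amounts to the
existence of a first-order solution, and they single out the expressibility of
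solutions as the central difficulty. This raises two questions. For which $\calM$
can one decide whether a first-order solution exists? And for which $\calM$ does
every true equation have one?

Individual cases have long been known. Over a dense linear order, fixed-point
iteration terminates and everything is decidable~\cite{KKR}. With a successor
function one can simulate counter machines. Between these lie infinitely many
arithmetic signatures which need not contain order, successor, addition or any
function at all. We classify them.

Our main result, Theorem~\ref{thm.main}, concerns any structure $\calM$ given by
finitely many semialgebraic relations on $\Real$ or finitely many Presburger
relations on $\Int$. As in~\cite{HK}, the constraints of a clause are arbitrary
first-order formulas of $\calM$. The theorem states that solvability of Horn
formula equations in $\calM$ is decidable if and only if $\calM$ is
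$\omega$-categorical, if and only if $\calM$ is interpretable in a dense linear
order. If the theory of $\calM$ is decidable, the same condition answers the second
question. So the known finite-state method already covers every decidable
signature of this kind.

The proof has two parts. First, Horn clauses can count in any definable graph that
has bounded degree and arbitrarily large components, and halting computations have
first-order solutions. Second, an arithmetic structure that defines no such graph is
interpretable in a dense linear order. The second part is the main work. Its
difficulty is that $\calM$ need not define the order of its universe, so that the
boundaries of its relations are not directly available as constraints.

With shorter arguments we also answer the first question for \emph{all} structures
in a finite language, for two classes of equations that contain the Horn class.
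For arbitrary formula equations the criterion is effective $\omega$-categoricity.
For monotone formula equations, the class treated by the key lemma of~\cite{HK}, it
is decidability of the theory together with boundedness of all positive inductions.

Sections~\ref{sec.prelim} and~\ref{sec.feq} fix the terminology. The dichotomy
theorem is stated and proved in Section~\ref{sec.dichotomy}.
Section~\ref{sec.general} treats the two larger classes. Section~\ref{sec.limits}
shows that the dichotomy theorem fails without its hypothesis on the structure, and
Section~\ref{sec.related} discusses related work.

\section{Preliminaries}\label{sec.prelim}

\subsection{Notations}

Throughout, $\calL$ is a finite language with equality and $\calM$ is an
$\calL$-structure with universe $M$ and theory $\Th(\calM)$. A relation is
\emph{definable} if an $\calL$-formula without parameters defines it, and
\emph{$\calM$-definable} if parameters from $M$ are allowed. Interpretations may use
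finitely many parameters. Letters such as $x,y,z$ may denote tuples. If $\phi$
contains the predicate variable $X$, then $\phi(\{u\mid\theta(u)\},x)$ is the result
of replacing each atom $X(t)$ by $\theta(t)$.

For $S\subseteq C\times D$ and $b\in D$, the set $S_b=\{x\mid(x,b)\in S\}$ is a
\emph{fibre of $S$ over $D$}; fibres over $C$ are defined likewise. A structure
\emph{eliminates $\exists^\infty$} if for each formula $\phi(x,y)$ the finite sets
among the $\phi(\cdot,b)$ have bounded size. In that case ``there are infinitely
many'' is expressible in first-order logic. We write $\acl(A)$ for the algebraic
closure of $A$ in the language $\calL$. For basic model theory see~\cite{Hodges}.

A \emph{machine} is a deterministic two-counter machine which starts in a state
$q_0$ with both counters zero. It has an accepting and a rejecting halting state.
Every other state either increments a counter, or tests a counter for zero and
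decrements it if it is positive. The set of accepting machines and the set of
rejecting machines are recursively enumerable and recursively
inseparable~\cite{Minsky}.

\subsection{Three finiteness conditions}

\begin{definition}
$\calM$ is \emph{$\omega$-categorical} if for every $n$ only finitely many subsets
of $M^n$ are definable. It is \emph{effectively $\omega$-categorical} if, in
addition, $\Th(\calM)$ is decidable and the number of these subsets is computable
from $n$.
\end{definition}

By the Ryll-Nardzewski theorem the first notion is the usual one, with finite
structures included.

Let $\phi(X,x,z)$ be a first-order formula in which $X$ occurs only positively and
has the length of $x$ as its arity. Fix a value $c$ for $z$. The \emph{stages} of
$\phi$ are
\[
\phi^\alpha=\Big\{a\;\Big|\;\calM\models\phi\Big(\bigcup\nolimits_{\beta<\alpha}\phi^\beta,a,c\Big)\Big\}.
\]
The \emph{rank} $|a|$ is the least ordinal $\alpha$ with $a\in\phi^\alpha$, and is
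$\infty$ if there is none. The ordinals that occur as ranks form an initial segment.
Each finite stage is defined by a formula in $x$ and $z$.

\begin{definition}
The formula $\phi$ is \emph{unbounded} in $\calM$ if for every $n\in\Nat$ there is a
value of $z$ for which some tuple has rank $n$. $\calM$ has \emph{bounded
inductions} if no positive formula is unbounded in it.
\end{definition}

A \emph{graph} is a symmetric binary relation. It has \emph{degree at most $d$} if
every vertex has at most $d$ neighbours.

\begin{definition}
$\calM$ has \emph{bounded components} if for every formula $E(x,y,z)$ and every $d$
there is an $n$ with the following property: whenever $E(\cdot,\cdot,c)$ is a graph
of degree at most $d$, each of its connected components has at most $n$ vertices.
\end{definition}

All three conditions depend only on $\Th(\calM)$.

\begin{lemma}\label{lem.chain}
An $\omega$-categorical structure has bounded inductions. A structure with bounded
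inductions has bounded components.
\end{lemma}
\begin{proof}
The finite stages of an unbounded formula are infinitely many definable relations
of one arity. This proves the first claim.

For the second, suppose that $E$ and $d$ violate bounded components. Modify $E$ so
that it is empty for those $z$ for which it is not a graph of degree at most $d$.
Define
\begin{equation}\label{eq.dist}
\delta(X,x,z,r)\;:=\;x=r\lor\exists u\,(E(x,u,z)\land X(u)).
\end{equation}
The rank of a vertex with respect to $\delta$ is its distance from $r$. A component
with more than $1+d+\dots+d^{n-1}$ vertices contains two vertices at distance $n$.
Hence $\delta$ is unbounded.
\end{proof}

\section{Formula equations}\label{sec.feq}

\subsection{Truth and solvability}

\begin{definition}
A \emph{formula equation} is a sentence $\exists X_1\cdots\exists X_n\,\psi$ in
which $\psi$ has only first-order quantifiers. It is \emph{true} in $\calM$ if some
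relations $X_1,\dots,X_n$ satisfy $\psi$. It is \emph{solvable} in $\calM$ if some
definable relations do.
\end{definition}

Solvable equations are true. The second structure given for~\eqref{eq.runex} shows
that the converse fails.

\begin{definition}
A class of formula equations is \emph{inseparable in $\calM$} if no decidable set
contains all of its solvable members and none of its false members.
\end{definition}

Inseparability makes both truth and solvability undecidable. It also rules out a
decision procedure for solutions in any richer language, for example one that
permits parameters or all semialgebraic formulas.

\subsection{Horn formula equations and two larger classes}

In each of the following classes $\psi$ is a finite conjunction of universally
closed clauses.

\begin{definition}
A formula equation is
\begin{enumerate}
\item \emph{Horn} if each clause has the form
$\gamma\land X_{i_1}(t_1)\land\dots\land X_{i_m}(t_m)\impl H$, where $m\geq0$, the
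\emph{constraint} $\gamma$ is a first-order $\calL$-formula, and the \emph{head} $H$
is $\bot$ or an atom $X_j(s)$;
\item \emph{monotone} if each clause has the form $\alpha\impl H$, where $H$ is as
in (1) and $\alpha$ is a first-order formula in which the $X_i$ occur only
positively;
\item \emph{existential Horn} if it is as in (1), except that a head may also be an
existentially quantified conjunction of atoms.
\end{enumerate}
\end{definition}

Monotone equations are essentially those of Nonnengart and Sza{\l}as~\cite{NS}.
Existential Horn clauses are used to verify branching-time
properties~\cite{Beyene}. The following lemma is the familiar positive side of the
picture.

\begin{lemma}\label{lem.bounded}
If $\calM$ has bounded inductions, then every monotone formula equation that is true
in $\calM$ is solvable in $\calM$. If in addition $\Th(\calM)$ is decidable, then
solvability of monotone formula equations in $\calM$ is decidable.
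\end{lemma}
\begin{proof}
We may assume that $M$ has at least two elements. The clauses with an atom as head
form a simultaneous positive induction. Pad all arities to be equal, and tag the
tuples of $X_j$ with a tuple built from two distinct parameters. This yields a
single positive formula whose stages are the tagged unions of the simultaneous
stages. Hence the simultaneous iteration stabilises at a finite stage $\sigma$,
which is a tuple of definable relations.

The tuple $\sigma$ is the least one satisfying the clauses with an atom as head. The
clauses with head $\bot$ remain true when the relations shrink. So the equation is
true if and only if $\sigma$ is a solution. With a decision procedure for
$\Th(\calM)$ we can find the stage $\sigma$ and test it.
\end{proof}

\section{The dichotomy theorem}\label{sec.dichotomy}

\begin{definition}
A structure $\calM$ in a finite relational language is \emph{arithmetic} if either
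\begin{enumerate}
\item its universe is $\Real$ and its relations are definable, with parameters, in
an o-minimal expansion of the real field, or
\item its universe is $\Int$ and its relations are definable in $(\Int;+,<,0,1)$.
\end{enumerate}
\end{definition}

The first case includes all semialgebraic relations. The relations may have any
arity, and $\calM$ is not required to define $<$ or $+$.

\begin{theorem}[Dichotomy theorem]\label{thm.main}
For an arithmetic structure $\calM$ the following are equivalent:
\begin{enumerate}
\item Solvability of Horn formula equations in $\calM$ is decidable.
\item Truth of Horn formula equations in $\calM$ is decidable.
\item $\Th(\calM)$ is decidable and every true Horn formula equation is solvable in
$\calM$.
\item $\calM$ has bounded components.
\item $\calM$ is interpretable in a dense linear order without endpoints.
\item $\calM$ is $\omega$-categorical.
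\end{enumerate}
If these conditions fail, then the Horn formula equations are inseparable in
$\calM$.
\end{theorem}

\begin{example}
Let $\lambda\in\Rat$ with $|\lambda|<2$, and let $\calM_\lambda$ be $\Real$ with the
single relation $x^2+\lambda xy+y^2=1$. Write $\lambda=-2\cos\theta$ with
$0<\theta<\pi$. The neighbours of $\cos t/\sin\theta$ are
$\cos(t\pm\theta)/\sin\theta$, and all other points are isolated.

If $\theta/\pi$ is rational, then $\calM_\lambda$ is a disjoint union of finite
graphs of bounded size, and so is $\omega$-categorical. Otherwise it has an infinite
component. The rational values of $2\cos\theta$ at rational multiples of $\pi$ are
integers. Hence solvability of Horn formula equations in $\calM_\lambda$ is decidable
exactly for $\lambda\in\{-1,0,1\}$.
\end{example}

\subsection{Counting with stages}\label{sec.counting}

In this subsection $\calM$ is arbitrary. We represent the number $n$ by any tuple of
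rank $n$. The clauses that compare ranks come from Moschovakis' stage comparison
theorem~\cite{Moschovakis}. The relations they generate need not be definable. The
point of the next lemma is that the same clauses are satisfied by ranks cut off at a
finite level, and these are definable.

Let $\phi(X,x,z)$ be positive in $X$ and let $\calA$ be a machine. The monotone
formula equation $\Psi(\phi,\calA)$ has predicate variables $\preceq$, $\prec$, $S$,
and $Q_q$ for each state $q$. Each takes $z$ as a further argument, which is the
same throughout a clause and which we suppress. Let $Z(x)$ abbreviate
$\phi(\emptyset,x)$. The clauses are
\begin{align}
\phi(\{u\mid u\prec y\},x)&\impl x\preceq y,\tag{C1}\\
\neg\phi(\{u\mid\neg\,x\preceq u\},y)&\impl x\prec y,\tag{C2}\\
x\prec y\land\phi(\{u\mid u\preceq x\},y)&\impl S(x,y),\tag{C3}\\
Z(x_1)\land Z(x_2)&\impl Q_{q_0}(x_1,x_2),\tag{M1}\\
Q_{\mathrm{reject}}(x_1,x_2)&\impl\bot,\tag{M2}
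\end{align}
together with clauses for the instructions. If state $q$ increments the first
counter and moves to $q'$, we add
\begin{equation}
Q_q(x_1,x_2)\land S(x_1,y)\impl Q_{q'}(y,x_2).\tag{M3}
\end{equation}
If state $q$ moves to $q'$ when the first counter is zero, and otherwise decrements
it and moves to $q''$, we add
\begin{equation}
Q_q(x_1,x_2)\land Z(x_1)\impl Q_{q'}(x_1,x_2),\qquad
Q_q(x_1,x_2)\land S(y,x_1)\impl Q_{q''}(y,x_2).\tag{M4}
\end{equation}
The second counter is treated symmetrically.

\begin{lemma}\label{lem.machine}
\begin{enumerate}
\item If $\calA$ does not reject, then $\Psi(\phi,\calA)$ is true in $\calM$.
\item If $\calA$ accepts, then $\Psi(\phi,\calA)$ is solvable in $\calM$.
\item If $\calA$ rejects and $\phi$ is unbounded, then $\Psi(\phi,\calA)$ is false in
$\calM$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1) and (2), choose $N\leq\omega$ larger than every counter value of the run,
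and finite if $\calA$ accepts. Put $\rho(a)=\min(|a|,N)$ and define
\begin{align*}
a\preceq b&\iff\rho(a)\leq\rho(b),\\
a\prec b&\iff\rho(a)<\rho(b)\text{ or }\rho(b)=N,\\
S(a,b)&\iff\rho(b)=\min(\rho(a)+1,N),\\
Q_q(a,b)&\iff(q,\rho(a),\rho(b))\text{ is a configuration of the run.}
\end{align*}
These relations are definable if $N$ is finite. We check the clauses.

The conclusion of (C1) holds if $\rho(y)=N$. Otherwise
$\{u\mid u\prec y\}=\{u\mid|u|<|y|\}$, so the premise gives $|x|\leq|y|$.

If the conclusion of (C2) fails, then $\rho(y)<N$ and $\rho(y)\leq\rho(x)$. So
$\{u\mid\neg\,x\preceq u\}$ contains every $u$ with $|u|<|y|$, and the premise fails
by monotonicity.

In (C3), if $\rho(x)=N$, then $x\prec y$ gives $\rho(y)=N$. Otherwise the two
premises give $\rho(x)<\rho(y)$ and $|y|\leq|x|+1$.

Clauses (M1)--(M4) hold because $Z(a)$ means $\rho(a)=0$, all counter values are
below $N$, and the run does not reject.

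For (3), fix $z$ so that every counter value of the run occurs as a rank. Suppose
that some relations satisfy all clauses. We show by induction on finite $|a|$ that
\[
|a|\leq|b|\ \Rightarrow\ a\preceq b\qquad\text{and}\qquad|a|<|b|\ \Rightarrow\ a\prec b.
\]
If $|a|\leq|b|$, then every $u$ with $|u|<|a|$ satisfies $u\prec b$ by the induction
hypothesis, so (C1) gives $a\preceq b$. It follows that
$\{u\mid\neg\,a\preceq u\}\subseteq\{u\mid|u|<|a|\}$. Hence (C2) gives $a\prec b$
whenever $|a|<|b|$.

Now (C3) yields $S(a,b)$ whenever $|a|$ is finite and $|b|=|a|+1$. By induction along
the run, $Q_q(a,b)$ holds whenever $(q,|a|,|b|)$ is one of its configurations. The
last configuration contradicts (M2).
\end{proof}

\begin{corollary}\label{cor.wild}
If $\calM$ does not have bounded inductions, then the monotone formula equations are
inseparable in $\calM$. If it does not have bounded components, then the Horn formula
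equations are inseparable in $\calM$. In either case, if $\Th(\calM)$ is decidable,
then some equation of the respective class is true but not solvable.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem.machine} and the inseparability of
accepting and rejecting machines.

For the second, take for $\phi$ the unbounded formula $\delta$
from~\eqref{eq.dist}. Clauses (C1) and (C3) split into Horn clauses, since their
premises are built from atoms and constraints by $\land$, $\lor$ and $\exists$. The
premise of (C2) is
\[
y\neq r\land\forall u\,(E(y,u,z)\impl x\preceq u).
\]
As $y$ has at most $d$ neighbours, (C2) is equivalent in $\calM$ to the Horn clauses
\[
y\neq r\land\forall u\,\Big(E(y,u,z)\leftrightarrow\bigvee_{i=1}^{j}u=u_i\Big)
\land\bigwedge_{i=1}^{j}x\preceq u_i\impl x\prec y\qquad(0\leq j\leq d).
\]

Finally, if $\Th(\calM)$ is decidable, then the solvable equations are recursively
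enumerable. The set of machines $\calA$ for which $\Psi(\phi,\calA)$ is true is the
set of non-rejecting machines, which is not recursively enumerable.
\end{proof}

\subsection{Webs}

It remains to describe the arithmetic structures with bounded components. Over both
$\Real$ and $\Int$ we shall show that every algebraic dependence involves only two
points. The obstruction to this is the following configuration.

\begin{definition}
A \emph{web} on sets $C_1,C_2,C_3$ is a relation $T\subseteq C_1\times C_2\times C_3$,
definable with parameters, such that
\begin{enumerate}
\item fixing any two coordinates leaves finitely many values for the third, and
\item $\exists^\infty x\,\exists^\infty y\,\exists z\,T(x,y,z)$.
\end{enumerate}
For $y_0,y_1\in C_2$, let $G_T(y_0,y_1)$ be the graph on $C_1$ obtained by
symmetrising the relation $\exists z\,(T(x,y_0,z)\land T(x',y_1,z))$.
\end{definition}

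If $\exists^\infty$ is eliminated, then the graphs $G_T(y_0,y_1)$ form a definable
family of uniformly bounded degree.

\begin{lemma}\label{lem.web}
Consider a structure that eliminates $\exists^\infty$, and sets $C_1,C_2,C_3$
definable over a parameter set $A$. Assume the following for all $i,j$.
\begin{quote}
\textup{(F)} If a subset of $C_i\times C_j$, definable with parameters, has only
finite fibres over $C_i$, then only finitely many of its fibres over $C_j$ are
infinite.
\end{quote}
Assume also that there is no web on $C_1,C_2,C_3$. If
$(a,b,c)\in C_1\times C_2\times C_3$ and $c\in\acl(A,a,b)$, then $c\in\acl(A,a)$ or
$c\in\acl(A,b)$.
\end{lemma}
\begin{proof}
Choose $\theta\subseteq C_1\times C_2\times C_3$, definable over $A$, that contains
$(a,b,c)$ and has finitely many $z$ for each $(x,y)$. Put
\[
\theta_1(x,z):=\exists^\infty y\,\theta,\qquad\theta_2(y,z):=\exists^\infty x\,\theta.
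\]
By (F), the sets $\theta_1(a,\cdot)$ and $\theta_2(b,\cdot)$ are finite. So we are
done if $\theta_1(a,c)$ or $\theta_2(b,c)$ holds.

Otherwise $(a,b,c)$ lies in $T:=\theta\land\neg\theta_1\land\neg\theta_2$, which
satisfies the first condition for a web. It must therefore fail the second. That is,
only finitely many $x$ satisfy $\exists^\infty y\,\exists z\,T$. If $a$ is among them,
then $a\in\acl(A)$ and hence $c\in\acl(A,b)$. If not, then $b\in\acl(A,a)$ and hence
$c\in\acl(A,a)$.
\end{proof}

\subsection{Relations on the reals}\label{sec.real}

In this subsection $\calM$ has universe $\Real$ and bounded components, and its
relations are definable in the o-minimal expansion $\calR$ of the real field. We use
the basic theory of o-minimality~\cite{vdD}: monotonicity, $C^1$ cell decomposition,
uniform finiteness, definable choice, and dimension. Dimension always refers to
$\calR$, whereas $\acl$ refers to $\calL$. By uniform finiteness, $\calM$ eliminates
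$\exists^\infty$.

\begin{definition}
A \emph{curve} is an $\calM$-definable set of dimension one in some $\Real^m$. An
$\calR$-definable subset of a product $C_1\times\dots\times C_k$ of curves is
\emph{thin} if its dimension is less than $k$. A \emph{wall} of this product is a
subset of the form
\[
\{x\mid x_i=c\}\qquad\text{or}\qquad\{x\mid(x_i,x_j)\in\Theta\},
\]
where $c\in C_i$, $i\neq j$, and $\Theta\subseteq C_i\times C_j$ is a curve with
finite fibres over both factors.
\end{definition}

A set $S$ is not thin if and only if
$\exists^\infty x_1\cdots\exists^\infty x_k\,S(x_1,\dots,x_k)$. So thinness is an
$\calM$-definable condition on the members of an $\calM$-definable family.

For each curve $C$ we fix a cell decomposition into finitely many points and
one-dimensional cells, called \emph{arcs}. We identify each arc with an open interval
through a coordinate projection. Arcs need not be $\calM$-definable.

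\begin{lemma}\label{lem.thin}
Every thin $\calM$-definable subset of a product of curves is contained in finitely
many walls.
\end{lemma}
\begin{proof}
Let $\calR^*$ be an $|\Real|^+$-saturated elementary extension of $\calR$, and let
$\calM^*$ be the corresponding extension of $\calM$. Curves satisfy (F) in $\calM^*$,
because a set with finite fibres over a curve has dimension at most one.

\emph{Step 1: there is no web on three curves in $\calM^*$.} Suppose that $T$ is one.
Its projection to $C_1\times C_2$ has dimension two. So $T$ contains the graph of a
definable $C^1$ function $f$ from an open box into an arc. Neither partial derivative
of $f$ vanishes on an open set, since $T$ has finite fibres. Choose $(x_0,y_0)$ at
which both are nonzero.

The implicit function theorem gives a $C^1$ function $h$ near $(x_0,y_0)$ with
\[
f(h(x,y),y)=f(x,y_0),\qquad h(x,y_0)=x,\qquad v:=\partial_yh(x_0,y_0)\neq0.
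\]
Put $\xi_0(y)=x_0$ and $\xi_{i+1}(y)=h(\xi_i(y),y)$. Each $\xi_i$ is defined near
$y_0$, and the chain rule gives $\xi_i(y_0)=x_0$ and $\xi_i'(y_0)=iv$. So for every
$n$ there is a $y_1$ near $y_0$ such that $\xi_0(y_1),\dots,\xi_n(y_1)$ are distinct.
These points form a path in $G_T(y_0,y_1)$, contradicting bounded components.

\emph{Step 2.} Let $S\subseteq C_1\times\dots\times C_k$ be thin and
$\calM$-definable. By saturation it suffices to show that every point $a$ of $S$ in
$\calM^*$ lies on a wall.

Some $a_i$ belongs to $\acl(\Real,a_1,\dots,a_{i-1})$. Otherwise, quantifying the
variables from right to left, we would obtain
$\exists^\infty x_1\cdots\exists^\infty x_k\,S$. Take a minimal set of coordinates
$a_j$ with $j<i$ such that $a_i$ is algebraic over them and $\Real$. By Step~1 and
Lemma~\ref{lem.web}, this set has at most one element.

If it is empty, then $a_i$ is a tuple of reals and $a$ lies on the wall $x_i=a_i$. If
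it is $\{a_j\}$, then $(a_i,a_j)$ lies in an $\calM$-definable
$\Theta\subseteq C_i\times C_j$ with finite fibres over $C_j$. By (F), finitely many
fibres over $C_i$ are infinite. They lie over tuples of reals, hence not over $a_i$.
Removing them leaves a curve that defines a wall through $a$.
\end{proof}

For an $\calR$-definable subset $U$ of a curve, let $\bd\,U$ consist of the points of
the curve that lie on no arc, together with the points of arcs at which membership in
$U$ is not locally constant. This is a finite set.

We want to apply Lemma~\ref{lem.thin} to boundaries, but $\calM$ has no access to the
topology. The next proof replaces neighbourhoods by intersections of fibres.

\begin{lemma}\label{lem.boundary}
Let $S\subseteq C_1\times\dots\times C_k$ be $\calM$-definable. There is a finite
union $W$ of walls such that for all $a\notin W$ and all $i$,
\[
a_i\notin\bd\,\{x\in C_i\mid(a_1,\dots,a_{i-1},x,a_{i+1},\dots,a_k)\in S\}.
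\]
\end{lemma}
\begin{proof}
The case $k=1$ is clear, so let $k\geq2$. By symmetry we may take $i=1$. It suffices
to treat $a\in S$, since the same argument applies to the complement. Write
$D=C_2\times\dots\times C_k$.

By $C^1$ cell decomposition there are a thin set $D_0\subseteq D$ and a number
$s\geq1$ with the following property. Every $b\notin D_0$ lies in a product of arcs
and has a neighbourhood over which the arcs of $C_1$ are cut, by at most $s$ functions
of class $C^1$, into open bands. Each band is contained in $S$ or disjoint from it.
After enlarging $D_0$, each cutting function is constant near $b$ or has nonzero
gradient at $b$.

For $q=(b_1,\dots,b_{2s})\in D^{2s}$ put $U_q=S_{b_1}\cap\dots\cap S_{b_{2s}}$.
Define
\[
S^\circ=\big\{(x,b)\in S\;\big|\;
\{q\mid x\in U_q\text{ and }U_q\setminus S_b\text{ is finite}\}\text{ is not thin}\big\}.
\]
This set is $\calM$-definable.

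\emph{Claim 1: $S\setminus S^\circ$ is thin.} It suffices to show $(x,b)\in S^\circ$
whenever $b\notin D_0$ and $(x,b)$ lies in a band contained in $S$. Choose a point
$\mu_B$ in the fibre at $b$ of each band $B$, taking $x$ for its own band. Consider
the tuples $q$ such that
\begin{itemize}
\item all $b_j$ are so close to $b$ that each $\mu_B$ also lies in the fibre of $B$ at
$b_j$, and
\item for each cutting function $\beta$, some $b_j$ has $\beta(b_j)\leq\beta(b)$ and
some $b_j$ has $\beta(b_j)\geq\beta(b)$.
\end{itemize}
Reserving two of the $b_j$ for each $\beta$, we see that these tuples include a
nonempty open set.

Let $q$ be such a tuple. Then $x\in U_q$. Let $y$ lie in the fibre at $b$ of a band
$B$ disjoint from $S$, say with $y\leq\mu_B$; the other case is symmetric. Choose
$b_j$ at which the lower end of $B$ is at most its value at $b$. (Any $b_j$ will do if
that end is an end of the arc.) Then $y$ lies in the fibre of $B$ at $b_j$, so
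$y\notin U_q$. Thus $U_q\setminus S_b$ meets no band and is finite. This proves the
claim.

\emph{Claim 2: there is a finite $F\subseteq C_1$ such that $x\notin\bd\,S_b$ whenever
$(x,b)\in S^\circ$ and $x\notin F$.} The set $\{(x,b)\mid x\in\bd\,S_b\}$ has
dimension at most $k-1$. Hence the set $F$ of those $x$ for which
$\{b\mid x\in\bd\,S_b\}$ is not thin is finite.

Let $(x,b)\in S^\circ$ with $x\notin F$. The tuples $q$ such that $x\in\bd\,S_{b_j}$
for some $j$ form a thin set. So there is a $q$ outside this set with $x\in U_q$ and
$U_q\setminus S_b$ finite. Then $U_q$ contains an interval around $x$, and $S_b$
contains all but finitely many points of this interval. Since $x\in S_b$, it follows
that $x\notin\bd\,S_b$.

Now take for $W$ the walls $x_1=c$ with $c\in F$, together with finitely many walls
covering $S\setminus S^\circ$. The latter exist by Claim~1 and Lemma~\ref{lem.thin}.
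\end{proof}

\begin{proposition}\label{prop.real}
$\calM$ is interpretable in $(\Real;<)$.
\end{proposition}
\begin{proof}
Call a set \emph{order-like} if it is definable with parameters in $(\Real;<,\sim)$
for some $\calM$-definable equivalence relation $\sim$ on $\Real$ with finite classes.
By bounded components, finitely many $\calM$-definable graphs of bounded degree on
$\Real$ always generate such an equivalence relation.

\emph{Step 1: basic order-like sets.} Let $\sim$ be as above and let
$F\subseteq\Real$ be finite. Suppose that $A\subseteq\Real^m$ is $\calR$-definable and
that, for each point of $A$, the coordinates outside $F$ lie in one $\sim$-class. Then
$A$ is definable with parameters in $(\Real;<,\sim)$.

Indeed, let $g_j(u)$ be the $j$th smallest member of the class of $u$, or $u$ if there
is none. The set $A$ is covered by the images of finitely many maps
$t\colon\Real\to\Real^m$ whose components are functions $g_j$ or constants from $F$.
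It is the union of the sets $t(t^{-1}(A))$, and each $t^{-1}(A)$ is a finite union of
points and intervals.

In particular, finitely many order-like sets are always definable from a common
$\sim$. So order-like sets are closed under Boolean operations and products.

Moreover, every $\calR$-definable subset of a curve $C$ is order-like. To see this,
consider the projections of $C$ to pairs of coordinates. Each has finitely many
infinite fibres in either direction. Let $F$ contain the values over which these lie,
and let $\sim$ be generated by the parts of the projections that avoid $F$. Hence arcs
and walls are order-like.

\emph{Step 2: every $\calM$-definable $S\subseteq C_1\times\dots\times C_k$ is
order-like.} We use induction on $k$, the case $k=0$ being trivial. Take $W$ from
Lemma~\ref{lem.boundary}. A curve has finite frontier, so after adding finitely many
walls $x_i=c$ we may assume that $W$ is closed.

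The part of $S$ on a wall is order-like by induction. For a wall $x_i=c$ we drop the
factor $C_i$. For a wall given by $\Theta$ we replace the two factors $C_i,C_j$ by the
single curve $\Theta$.

Every point outside $W$ lies in a product $P$ of arcs. The set $P\setminus W$ is
order-like and open in the box $P$. Cell decomposition in the o-minimal structure
$(\Real;<,\sim)$ shows that it has finitely many connected components and that they
are order-like. Any two points of a component are joined within it by finitely many
segments parallel to the axes. Membership in $S$ is constant along each segment by
Lemma~\ref{lem.boundary}. So $S\cap(P\setminus W)$ is a union of components, which
completes the induction.

\emph{Step 3.} Since $\Real$ is a curve and $\calL$ is finite, all relations of
$\calM$ are definable in one structure $(\Real;<,\sim)$ with parameters from a finite
set $F$. Enlarge $F$ to a finite union of $\sim$-classes such that the following holds
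on each interval $I$ of $\Real\setminus F$: the size of the class is constant, and its
members, in increasing order, are continuous strictly monotone functions on $I$. Call
these functions the \emph{branches} on $I$.

By connectedness, a branch maps $I$ into a single interval of $\Real\setminus F$, and
every continuous $g$ on a subinterval of $I$ with $g(x)\sim x$ is the restriction of a
branch. If $g\colon I\to J$ is a branch, then $g^{-1}$ therefore extends to a branch
$J\to I$. The latter is injective, so $g$ is onto $J$. Thus branches are
homeomorphisms and are closed under inverses and composition.

A branch from $I$ to $I$ other than the identity would have no fixed point. It would
then be increasing and have infinite orbits, which is impossible. So there is at most
one branch between any two intervals.

Among each group of intervals linked by branches, identify one with $(\Real;<)$ and
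transport this identification along the branches. Now the universe consists of $F$ and
finitely many copies of $\Real$. Each copy carries the usual order or its reverse, and
$\sim$ relates equal points of linked copies. This is an interpretation in
$(\Real;<)$.
\end{proof}

\subsection{Relations on the integers}\label{sec.int}

In this subsection $\calM$ has universe $\Int$ and bounded components, and its
relations are Presburger-definable. Let $\calZ^*$ be an $\aleph_1$-saturated
elementary extension of $(\Int;+,<,0,1)$, and let $\calM^*$ be the corresponding
extension of $\calM$. For a finite tuple $p$, let $\spn p$ be the countable set of
elements that are rational linear combinations of $1$ and the entries of $p$.

By quantifier elimination, a Presburger formula over $p$ is a Boolean combination of
congruences $x_i\equiv r\pmod D$ and inequalities $\ell(x)\geq0$. Here each \emph{form}
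$\ell$ has integer coefficients and a constant term in $\spn p$. We call $D$ a
\emph{modulus} of the formula. The following is immediate.
\begin{quote}
(S) The formula has the same truth value at $a$ and at $a+v$ if $v\in(D\Int)^n$ and
each of its forms satisfies $\ell(a)\notin\Int$ or $\ell(a+v)=\ell(a)$.
\end{quote}
In particular, a unary formula over $p$ that holds at $b\notin\spn p$ holds on
$b+D\Int$. So finite sets definable over $p$ are contained in $\spn p$.

Fix a formula $\phi(x,y)$ with a single variable $x$ and modulus $D$. Along a residue
class modulo $D$, membership in $\phi(\cdot,b)$ changes finitely often. Call $c$ a
\emph{jump} of $\phi(\cdot,b)$ if, for all sufficiently large $t\in\Nat$, exactly one
of $c-Dt$ and $c+Dt$ belongs to this set. Equivalently, membership changes an odd
number of times on $c+D\Int$. Altering finitely many points does not affect the jumps.
By (S), a jump $c$ satisfies $\ell(c,b)\in\Int$ for some form $\ell$ in which $x$
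occurs.

We use two results from model theory.
\begin{itemize}
\item Simon~\cite{Simon}: in an unstable theory some formula $\phi(x,y)$ with
parameters, in two \emph{single} variables, has the order property.
\item Laskowski~\cite{Laskowski}: in a model of a weakly minimal trivial theory, every
relation definable with parameters is a Boolean combination of mutually algebraic
relations definable with parameters.
\end{itemize}
Here \emph{weakly minimal} means that each non-algebraic $1$-type over a model has only
one non-algebraic extension to any elementary extension. \emph{Trivial} means that
$\acl(A)=\bigcup_{a\in A}\acl(a)$ for nonempty $A$. A relation is \emph{mutually
algebraic} if fixing any one coordinate leaves a bounded number of tuples.

\begin{lemma}\label{lem.stable}
$\Th(\calM)$ is stable.
\end{lemma}
\begin{proof}
Suppose not. By Simon's theorem, there is an $\calL$-formula $\phi(x,y)$ with
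parameters $p$, in two single variables, that has the order property in $\calM^*$. Let
$D$ be a modulus. Choose a sequence $(a_i,b_i)_{i\in\Int}$, indiscernible over $p$ in
$\calZ^*$, such that $\phi(a_i,b_j)$ holds if and only if $i<j$. By indiscernibility
the $a_i$ are strictly monotone, congruent modulo $D$, and at infinite distance from
each other, and no element of $\spn p$ lies between two of them.

Put $b=b_0$. Choose $i<0<j$ such that membership in $\phi(\cdot,b)$ is constant on
$a_i+D\Int$ and on $a_j+D\Int$. It changes an odd number of times between these sets,
so there is a jump $c$ between them. Thus $c\notin\spn p$. As $\ell(c,b)\in\Int$ for
some form containing $x$, also $b\notin\spn p$.

For $y\in b+D\Int$, compare $\phi(\cdot,y)$ with $\phi(\cdot,y+D)$. The congruences do
not change. Nor do the signs of the forms without $x$, since $b\notin\spn p$. A form
$\alpha x+\beta y+e$ with $\alpha\neq0$ changes sign for at most $|\beta|D$ values of
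$x$. So the two sets differ in at most $K$ points, for a constant $K\in\Nat$.

Join $y$ and $y'$ by an edge if $\phi(\cdot,y)$ and $\phi(\cdot,y')$ differ in at most
$K$ points. This graph is definable in $\calM^*$ over $p$, and $b+D\Int$ is an infinite
path in it.

Let $y'$ be a neighbour of some $y\in b+D\Int$. Then $c$ is a jump of $\phi(\cdot,y')$,
so $\ell(c,y')\in\Int$ for a form containing $x$. This form contains both variables,
because $c\notin\spn p$. Hence $y'\in\spn{p,c}$. The set of neighbours of $y$ is
therefore countable, and so finite by saturation.

Its size is bounded independently of $y\in b+D\Int$. Indeed, by quantifier elimination
it is periodic on each of the intervals cut out by finitely many points $r_iy+e_i$,
where $r_i\in\Rat$ and $e_i$ is a rational combination of $1$ and $p$. Two of these
points are at infinite distance if $r_i\neq r_j$, since $b\notin\spn p$. Their distance
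is independent of $y$ if $r_i=r_j$. A finite set cannot meet an infinite interval on
which it is periodic. This gives a bound $d$.

The restriction of the graph to the vertices with at most $d$ neighbours is definable
in $\calM^*$ over $p$ and has an infinite component. This contradicts bounded
components.
\end{proof}

\begin{lemma}\label{lem.weaklymin}
For every $\calL$-formula $\phi(x,y)$ with a single variable $x$ there are a number $K$
and finitely many sets such that, in $\calM^*$, every $\phi(\cdot,b)$ differs from one
of these sets in at most $K$ points.
\end{lemma}
\begin{proof}
Let $D$ be a modulus of $\phi$. We first show that all jumps lie in $\Int$. Suppose that
$c\notin\Int$ is a jump of $\phi(\cdot,b)$. After negating $\phi$ if necessary, there is
an integer $t_0\geq1$ such that
\[
\eta(c,\lambda):=\exists y\,\forall t\,\big(t_0\leq t\leq\lambda\impl
\phi(c-Dt,y)\land\neg\phi(c+Dt,y)\big)
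\]
holds for all $\lambda\in\Nat$. By saturation it holds for an infinite positive
$\lambda$ with $n\lambda<|c|$ for all $n\in\Nat$. Then $c\notin\spn\lambda$.

By (S) there is a multiple $D'\geq Dt_0$ of $D$ such that $\eta(c+iD',\lambda)$ holds
for all $i\in\Int$. Let $b_i$ be a witness for $y$ in this formula. Then
$\phi(c+iD',b_j)$ is true for $i<j$ and false for $i>j$, contradicting
Lemma~\ref{lem.stable}.

Consequently every $\phi(\cdot,b)$ differs in finitely many points from a union of some
of the $2D$ sets $\{x\geq0\mid x\equiv r\}$ and $\{x<0\mid x\equiv r\}$, with
congruences taken modulo $D$. By saturation the number of these points is bounded.
\end{proof}

\begin{proposition}\label{prop.int}
$\calM$ is interpretable in $(\Rat;<)$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem.weaklymin} has three consequences. First, $\exists^\infty$ is
eliminated. Second, (F) holds with all three sets equal to the universe: if infinitely
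many fibres are infinite, then arbitrarily many of them agree up to finite sets and so
have a common point. Third, the theory is weakly minimal, because every $\phi(\cdot,b)$
agrees up to a finite set with an instance of $\phi$ over any given model.

Suppose that $T$ is a web on the universe of $\calM^*$, defined over $p$ and with
modulus $D$. Choose $(a,b,c)\in T$ with $a\notin\spn p$ and $b\notin\spn{p,a}$. Since
$T$ has finite fibres, each of $a,b,c$ lies in the span of $p$ and the other two. Hence
\[
\gamma c=\alpha a+\beta b+e
\]
with $e\in\spn p$ and nonzero integers $\alpha,\beta,\gamma$.

A form with $\ell(a,b,c)\in\Int$ must have linear part proportional to
$(\alpha,\beta,-\gamma)$. So by (S),
\[
(a+D\gamma s,\ b+D\gamma t,\ c+D(\alpha s+\beta t))\in T\qquad\text{for all }s,t\in\Int.
\]
The pairs $(s,0)$ and $(s-\beta,\alpha)$ give the same third coordinate. Thus the points
$a+D\gamma\beta n$, for $n\in\Int$, form an infinite path in
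$G_T(b,b+D\gamma\alpha)$. This contradicts bounded components.

So there is no web, and repeated use of Lemma~\ref{lem.web} shows that the theory is
trivial. By Laskowski's theorem, the relations of $\calM$ are Boolean combinations of
finitely many mutually algebraic $\calM$-definable relations $P_1,\dots,P_n$.

Join two elements if they occur together in a tuple of some $P_i$. This graph is
$\calM$-definable and has bounded degree, so its components have bounded size. Hence
$(\Int;P_1,\dots,P_n)$ is a disjoint union of finite structures of finitely many
isomorphism types. Such a structure is interpretable in $(\Rat;<)$, and therefore so is
$\calM$.
\end{proof}

\subsection{Proof of the dichotomy theorem}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Propositions~\ref{prop.real} and~\ref{prop.int} give (4)$\Rightarrow$(5). A dense linear
order without endpoints, with finitely many constants, is $\omega$-categorical and has a
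decidable theory. Both properties pass to structures in a finite language that are
interpretable in it. So (5) implies (6) and the decidability of $\Th(\calM)$.
Lemma~\ref{lem.chain} gives (6)$\Rightarrow$(4).

If (4)--(6) hold, then $\calM$ has bounded inductions by Lemma~\ref{lem.chain}, and
Lemma~\ref{lem.bounded} gives (1), (2) and (3). If they fail, then
Corollary~\ref{cor.wild} shows that the Horn formula equations are inseparable and that
(1), (2) and (3) fail.
\end{proof}

\section{Formula equations over arbitrary structures}\label{sec.general}

We now drop the assumption that $\calM$ is arithmetic. Note that a sentence $\sigma$
holds in $\calM$ if and only if the single clause $\neg\sigma\impl\bot$ does. So
decidability of truth or of solvability, for any of our classes, implies that
$\Th(\calM)$ is decidable.

\begin{theorem}\label{thm.monotone}
For every structure $\calM$ in a finite language the following are equivalent:
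\begin{enumerate}
\item Solvability of monotone formula equations in $\calM$ is decidable.
\item Truth of monotone formula equations in $\calM$ is decidable.
\item $\Th(\calM)$ is decidable and every true monotone formula equation is solvable in
$\calM$.
\item $\Th(\calM)$ is decidable and $\calM$ has bounded inductions.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (4) implies the others by Lemma~\ref{lem.bounded}. Each of the others implies
that $\Th(\calM)$ is decidable, and then implies (4) by Corollary~\ref{cor.wild}.
\end{proof}

Thus, over a structure with a decidable theory, first-order formulas can replace the
fixed-point solutions of~\cite{NS,HK} only if all iterations stop after boundedly many
steps.

For arbitrary formula equations a still stronger condition is needed. The reason is that
an existential head can ask for the next number, so the structure only has to supply
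enough definable sets.

\begin{theorem}\label{thm.general}
For every structure $\calM$ in a finite language the following are equivalent:
\begin{enumerate}
\item Solvability of formula equations in $\calM$ is decidable.
\item Solvability of existential Horn formula equations in $\calM$ is decidable.
\item $\calM$ is effectively $\omega$-categorical.
\end{enumerate}
If $\calM$ is not $\omega$-categorical, then the existential Horn formula equations are
inseparable in $\calM$.
\end{theorem}
\begin{proof}
Suppose that $M^n$ has infinitely many definable subsets, and let $\calA$ be a machine.
Take predicate variables $Z$, $S$ and $Q_q$ whose arguments are $n$-tuples. Consider the
clauses (M1), (M2) and (M4) of Section~\ref{sec.counting}, the clause $\exists x\,Z(x)$,
and, in place of (M3),
\[
Q_q(x_1,x_2)\impl\exists y\,(S(x_1,y)\land Q_{q'}(y,x_2)).
\]

Let $\calA$ accept, with all counter values at most $N$. There is a surjection
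$\rho\colon M^n\to\{0,\dots,N\}$ with definable fibres. A solution is given by letting
$Z(a)$ mean $\rho(a)=0$, letting $S(a,b)$ mean $\rho(b)=\rho(a)+1$, and letting
$Q_q(a,b)$ mean that $(q,\rho(a),\rho(b))$ is a configuration of the run.

Let $\calA$ reject, and suppose that some relations satisfy the clauses. Say that $a$
represents $m$ if an $S$-path of length $m$ leads from a member of $Z$ to $a$. By
induction along the run, for each configuration $(q,m_1,m_2)$ there are $a_1,a_2$
representing $m_1,m_2$ with $Q_q(a_1,a_2)$. This contradicts (M2), and proves the last
claim.

The implication (1)$\Rightarrow$(2) is trivial. Assume (2). Then $\Th(\calM)$ is
decidable, and $\calM$ is $\omega$-categorical by what we have just shown. The statement
that $X_1,\dots,X_k$ are nonempty and pairwise disjoint subsets of $M^n$ is an
existential Horn formula equation. So we can compute the largest $k$ for which it is
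solvable. There are exactly $2^k$ definable subsets of $M^n$, which gives (3).

Assume (3). For each relevant arity, list formulas until the known number of
inequivalent ones has been found. Then test the finitely many candidate solutions. This
gives (1).
\end{proof}

\section{Limits of the dichotomy}\label{sec.limits}

Over the integers, the universe in Theorem~\ref{thm.main} cannot be replaced by a
Presburger set of pairs.

\begin{example}\label{ex.pairs}
On $\{(x,y)\in\Int^2\mid0\leq y\leq x\}$, call two pairs equivalent if their first
coordinates agree. There is one class of each positive finite size. So this structure is
not $\omega$-categorical, and its theory is decidable.

All finite stages of a given positive formula can be written with a fixed number $k$ of
variables~\cite{KV}. Formulas with $k$ variables cannot distinguish between classes that
have at least $k$ elements, so only finitely many of them are inequivalent. Hence the
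structure has bounded inductions, and solvability of Horn formula equations in it is
decidable by Lemma~\ref{lem.bounded}.
\end{example}

One might therefore expect bounded inductions to be the criterion for Horn formula
equations in general. This is false as well.

Let $(U,d)$ be the Fra\"iss\'e limit of the finite metric spaces with integer distances.
The \emph{integer Urysohn graph} $\calU$ joins two points of $U$ if they are at distance
one; its graph distance is $d$~\cite{Cameron}.

\begin{proposition}\label{prop.urysohn}
The graph $\calU$ has a decidable theory and does not have bounded inductions.
Nevertheless every true Horn formula equation is solvable in $\calU$, and solvability of
Horn formula equations in $\calU$ is decidable.
\end{proposition}
\begin{proof}
The graph is connected and has infinite diameter, so the formula~\eqref{eq.dist} for its
edge relation is unbounded.

The \emph{$N$-type} of a tuple $a$ is the matrix $(\min(d(a_i,a_j),N))_{i,j}$. The
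$N$-types are exactly the pseudometrics with values in $\{0,\dots,N\}$, and each is
definable.

Let $a$ and $a'$ have the same $2N$-type, and let $b\in U$. We find $b'$ such that
$(a,b)$ and $(a',b')$ have the same $N$-type. Put $I=\{i\mid d(b,a_i)<N\}$. If $I$ is
empty, take $b'$ far from $a'$. Otherwise the distances among the $a_i$ with $i\in I$ are
below $2N$, and so equal those among the $a_i'$. By the extension property of $U$ there
is a $b'$ with
\[
d(b',a_j')=\min_{i\in I}\big(d(b,a_i)+d(a_i',a_j')\big)\qquad\text{for all }j.
\]
This equals $d(b,a_j)$ for $j\in I$. For $j\notin I$ it is at least $N$, since otherwise
the triangle inequality would give $d(b,a_j)<N$.

It follows that a formula of quantifier rank $r$ depends only on the $2^{r+1}$-type of
its arguments, and can be evaluated by recursion on types. So $\Th(\calU)$ is decidable.

Now let a Horn formula equation be true in $\calU$. Replace its constraints by
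disjunctions of $N$-types, for a suitable $N$. Let $U_N$ be the Fra\"iss\'e limit of the
finite metric spaces with distances in $\{0,\dots,N\}$. It embeds isometrically into $U$,
and the clauses are now universal. So the equation is true in $U_N$.

The least relations that satisfy it in $U_N$ are invariant under isometries, and hence are
unions of $N$-types. Every tuple of $U$ has the $N$-type of some tuple of $U_N$. So the
same unions of $N$-types satisfy every clause in $\calU$. Thus a true equation has a
solution among finitely many candidates, all of which can be listed and tested.
\end{proof}

By Theorem~\ref{thm.monotone}, solvability of monotone formula equations in $\calU$ is
undecidable. Together with Example~\ref{ex.pairs}, this shows that solvability of Horn,
monotone and arbitrary formula equations is decidable in three different classes of
structures.

\section{Related Work}\label{sec.related}

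\paragraph{Formula equations.}
The setting of this paper, including first-order constraints and an arbitrary background
structure, is that of Hetzl and Kloibhofer~\cite{HK}. Their decidability result, taken up
from Hetzl and Zivota~\cite{HZ}, fixes the structure and restricts solutions to systems of
affine equations. We admit all first-order solutions and vary the structure.

\paragraph{Undecidability of invariant inference.}
Earlier results each concern one language of invariants. Shoham~\cite{Shoham} treats
quantifier-free linear integer arithmetic. Fijalkow et al.~\cite{Fijalkow} treat
semilinear and semialgebraic invariants of unguarded affine programs.
Monniaux~\cite{Monniaux19,Monniaux26} treats convex polyhedra, most recently with linear
guards only. Using the finite run of a halting machine as an invariant is common to
several of these proofs and ours. Those results use more restricted programs or solutions
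than we do, and are not consequences of Theorem~\ref{thm.main}.

\paragraph{Constraint databases and constraint satisfaction.}
The positive side of our theorem is the argument of Kanellakis, Kuper and
Revesz~\cite{KKR} for dense orders. Revesz~\cite{Revesz} obtains a decidable class over
the integers from gap-order constraints. These are not closed under negation, so they are
not the constraints of a structure in our sense. Bodirsky, Martin and Mottet~\cite{BMM}
classify the complexity of constraint satisfaction for relations definable in $(\Int;<)$.
That is a question about conjunctions of constraints without recursion.

\paragraph{Hoare logic.}
Cook~\cite{Cook} proves that Hoare logic is complete over expressive structures, and
Wand~\cite{Wand} gives a structure over which it is incomplete. Lipton~\cite{Lipton} shows,
for deterministic programs, that an expressive structure either defines arithmetic or
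bounds the number of states that a program can reach. Condition (3) of
Theorems~\ref{thm.main} and~\ref{thm.monotone} is the corresponding completeness property
for clauses. Proposition~\ref{prop.urysohn} shows that, with unbounded nondeterminism, this
property can hold in a decidable theory in which recursion is unbounded.

\paragraph{Bounded inductions.}
That an unbounded induction makes arithmetic available on its stages is well known from
work on McColm's conjecture~\cite{McColm,KV,BK}. The equivalence of (2) and (4) in
Theorem~\ref{thm.monotone} is essentially that observation. What we add is the passage to
first-order solutions, and to Horn clauses in graphs of bounded degree.

\paragraph{Model theory.}
Pillay and Steinhorn~\cite{PS} classify the $\omega$-categorical o-minimal structures.
Hasson, Onshuus and Peterzil~\cite{HOP} analyse one-dimensional types in structures that
are definable in an o-minimal one but need not define the order. Composing two nearby
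members of a family of curves, as in Lemma~\ref{lem.thin}, is a standard device in
o-minimal trichotomy arguments~\cite{PeSt}. The last step of Proposition~\ref{prop.int} is
close to the characterisation of cellular structures by Braunfeld and Laskowski~\cite{BL}.
We have not found Propositions~\ref{prop.real} and~\ref{prop.int} in this literature.

\section{Conclusion}

We have classified the finite signatures of semialgebraic relations on $\Real$ and of
Presburger relations on $\Int$ by the decidability of their Horn formula equations with
first-order constraints. Either the structure is interpretable in a dense linear order and
fixed-point iteration terminates, or it defines graphs in which Horn clauses simulate
counter machines. For monotone and for arbitrary formula equations we have obtained exact
criteria over all structures in a finite language.

Three questions remain open here. Our simulation uses clauses with several premises, and
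we do not know whether linear-Horn clauses suffice. It also uses quantified constraints;
with quantifier-free constraints the boundary is different, since $(\Int;<)$ is then a
decidable case~\cite{Revesz}. Finally, we do not know whether Theorem~\ref{thm.main} holds
for semialgebraic structures whose universe is $\Real^n$ with $n\geq2$. Our proof uses the
fact that in dimension one a reduct can express the dimension of its definable sets.

\end{document}
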